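# ON THE SUPERLINEAR LOCAL CONVERGENCE OF NONLINEAR SUCCESSIVE OVERRELAXATION WITH SUITABLE PERIODIC FACTORS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Brown and Dennis [6] proved that nonlinear successive overrelaxation converges locally to a zero of a $C^1$ system if the associated iteration matrix has spectral radius less than one. We ask at which zeros this condition can be arranged, and how small the spectral radius can be made. We allow each equation its own real relaxation factor and let the factors repeat periodically.

Our main result is that at **every** zero with nonsingular Jacobian, after a suitable numbering of equations and unknowns, a cycle of **three** sweeps (forward, backward, forward) can be given spectral radius **zero**. The iteration then converges locally and R-superlinearly. No symmetry, definiteness or diagonal dominance is needed, and the number of sweeps does not depend on the dimension $N$.

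For almost every Jacobian two forward sweeps suffice, and so do two steps of simultaneous displacements. One sweep fails on an open set of Jacobians when $N\ge3$ and each equation stays paired with its own unknown. For a symmetric positive definite Jacobian all factors can be taken in $[0,2)$, at the price of a longer cycle.

These are existence theorems. The factors depend on the Jacobian at the zero and, except in Section 5, may be large or negative. We do not estimate the size of the region of convergence.

## 2. Description and Matrix Formulation of Periodic Relaxation.

Let $F=(f_1,\dots,f_N)^T$ be continuously differentiable on an open set $\Omega_0\subset\mathbb R^N$, and let $F(x^*)=0$. Write $J(x)=(f_{ij}(x))$ for the Jacobian, and split
$$J=J(x^*)=L+D+U,\qquad D=\operatorname{diag}(d_i),$$
into its strictly lower triangular, diagonal and strictly upper triangular parts. Suppose that every $d_i\ne0$. The *relaxation* of equation $i$ with factor $\omega\in\mathbb R$ is the map
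$$x\mapsto x-\omega\,\frac{f_i(x)}{f_{ii}(x)}\,e_i. \tag{2.1}$$

A *sweep* relaxes each equation once, each with its own factor. It is *forward* if the order is $1,\dots,N$, and *backward* if the order is $N,\dots,1$. A *cycle* $\Phi$ is the composition of a fixed finite list of sweeps. We call the iteration $x^{n+1}=\Phi(x^n)$ *periodic NLSOR*. The method of [6] and [14] is the case of one forward sweep with equal factors.

Pointwise factors have been used to improve linear rates for difference equations [4], [5]. Fisher and Fuller [8] showed that a real matrix with nonzero leading principal minors can be stabilized by a real diagonal multiplier, which gives linear convergence with small factors. Friedland [9] showed that a *complex* diagonal multiplier can produce any spectrum if all principal minors are nonzero. Time-varying gains have been studied in decentralized control [2] and, with a period growing with the dimension, in pole placement [1]. Periodically negative steps are used for convex-concave problems in [15], and randomized and greedy relaxation are treated in [10]. We know of no earlier result that gives spectral radius zero for all, or almost all, real $J$ with real factors and a bounded number of sweeps.

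We have $f_i(x)=e_i^TJ(x-x^*)+o(\|x-x^*\|)$ and $f_{ii}(x)\to d_i$. Hence (2.1) is differentiable at $x^*$, with derivative
$$R_i(\omega)=I-\frac{\omega}{d_i}e_ie_i^TJ.$$
By composition,
$$\Phi(x)-x^*=H(x-x^*)+o(\|x-x^*\|), \tag{2.2}$$
where the *matrix of the cycle* $H$ is the product of the corresponding $R_i(\omega)$. If, for some $0<\alpha\le1$,
$$\|J(x)-J\|=O(\|x-x^*\|^\alpha), \tag{2.3}$$
the same computation gives the remainder $O(\|x-x^*\|^{1+\alpha})$.

A forward sweep and a backward sweep with nonzero factors $\omega_i$ have, respectively, the matrices
$$I-(W+L)^{-1}J,\qquad I-(W+U)^{-1}J,\qquad W=\operatorname{diag}(d_i/\omega_i). \tag{2.4}$$
Every real nonsingular diagonal $W$ arises in this way.

The following is a form of Ostrowski's theorem; compare [13, §10.1].

**LEMMA 1.** *Let $\Phi(x^*)=x^*$, let (2.2) hold, and let $H^q=0$. Then from every $x^0$ near $x^*$ the iterates are defined and converge to $x^*$, and for large $n$*
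$$\|x^{n+q}-x^*\|\le\eta_n\|x^n-x^*\|,\qquad \eta_n\to0. \tag{2.5}$$
*In particular $\|x^n-x^*\|^{1/n}\to0$, that is, the convergence is R-superlinear. If the remainder in (2.2) is $O(\|x-x^*\|^{1+\alpha})$, one may take $\eta_n=C\|x^n-x^*\|^\alpha$.*

*Proof.* Composing (2.2) with itself gives $\Phi^j(x)-x^*=H^j(x-x^*)$ plus a remainder of the same order. On a small ball about $x^*$, therefore, the maps $\Phi,\dots,\Phi^q$ are defined and multiply the error by at most a constant, and $\Phi^q$ at least halves it. This proves convergence. The estimates follow from the expansion for $j=q$. ∎

## 3. Superlinear Convergence with Three Sweeps.

**THEOREM 1.** (Superlinear Convergence of Periodic NLSOR). *Let $F\in C^1(\Omega_0)$ and $F(x^*)=0$, and let $J$ be nonsingular. The equations and unknowns can be numbered so that all $d_i\ne0$, and real factors can be chosen so that the cycle "forward, backward, forward" has $H^N=0$.*

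*Periodic NLSOR then converges R-superlinearly to $x^*$ from every point of a neighborhood of $x^*$. Under (2.3), for large $n$,*
$$\|x^{n+N}-x^*\|\le C\|x^n-x^*\|^{1+\alpha}.$$
*If the $d_i$ are nonzero to begin with, equations and unknowns can be renumbered by the same permutation.*

We deduce this from a stronger statement about matrices.

**THEOREM 2.** (Prescribed Spectrum). *Let $J$ be real, nonsingular and irreducible, with nonzero diagonal entries. Suppose that each of the rows $2,\dots,N$ of $L$ is nonzero. Then every real monic polynomial of degree $N$ is the characteristic polynomial of the matrix of some cycle "forward, backward, forward" with real factors.*

Call a pair $(c,G)$ *observable* if the rows $c^T,c^TG,\dots,c^TG^{N-1}$ are independent. Equivalently, no complex eigenvector $x$ of $G$ satisfies $c^Tx=0$ [11].

Two ideas in the proof come from control theory. One is to place eigenvalues by perturbing a degenerate feedback of infinite gain, as Wang [16] and Leventides and Karcanias [12] did for generic systems. The other is to obtain observability through one channel by generic gains in the others, as in Corfmat and Morse [7]. Lemma 3 supplies the degenerate configuration that relaxation requires.

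**LEMMA 2.** *Let $(c,G)$ be real and observable, let $B$ be real and nonsingular, and let $b\in\mathbb R^N$. Let $\Psi(\varepsilon,s)$ be a real analytic matrix function near $\{0\}\times\mathbb R^N$, with*
$$\Psi(0,s)=G+(Bs+b)c^T.$$
*Let $p$ be a real monic polynomial of degree $N$. For all small $\varepsilon$ there is a real $s(\varepsilon)$, bounded as $\varepsilon\to0$, such that $\Psi(\varepsilon,s(\varepsilon))$ has characteristic polynomial $p$. At this point the derivative of the $N$ nonleading coefficients with respect to $s$ is nonsingular.*

*Proof.* We have
$$\det(\lambda I-G-uc^T)=\det(\lambda I-G)-c^T\operatorname{adj}(\lambda I-G)\,u.$$
If the last term vanishes identically, expansion of $c^T(\lambda I-G)^{-1}u$ at infinity gives $c^TG^ku=0$ for all $k$, so $u=0$. Thus $s\mapsto\det(\lambda I-\Psi(0,s))$ is an affine bijection onto the real monic polynomials of degree $N$. Apply the implicit function theorem at the preimage of $p$. ∎

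Now consider a forward sweep followed by a second sweep. Put $M=L$ if the second sweep is forward, and $M=U$ if it is backward. Let $c^T=e_1^TJ$, and let $v$ satisfy
$$v_1=1,\qquad v_i\ne0,\quad ((J-M)v)_i\ne0\quad(i\ge1),\qquad (Lv)_i\ne0\quad(i\ge2). \tag{3.1}$$
Define
$$A_0=L-\operatorname{diag}\!\left(\frac{(Lv)_i}{v_i}\right),\qquad 
C_0=M+\operatorname{diag}\!\left(\frac{((J-M)v)_i}{v_i}\right).$$
Then $A_0v=0$, $C_0v=Jv$, and $C_0$ is nonsingular. The first row of $A_0$ is zero, and its trailing block $\hat A$ of order $N-1$ is nonsingular. Put
$$A^{\#}=\begin{pmatrix}0&0\\0&\hat A^{-1}\end{pmatrix},\qquad 
G_0=(I-C_0^{-1}J)(I-A^{\#}J). \tag{3.2}$$

**LEMMA 3.** *Let $A=A_0+\varepsilon e_1e_1^T$ and $C=C_0+\varepsilon\operatorname{diag}(s_i/v_i)$. For bounded $s$ and small $\varepsilon\ne0$, these matrices define two sweeps through (2.4), and*
$$(I-C^{-1}J)(I-A^{-1}J)=(I-C^{-1}J)(I-A^{\#}J)-C^{-1}sc^T. \tag{3.3}$$
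*The right side is analytic near $\{0\}\times\mathbb R^N$, and at $\varepsilon=0$ it equals $G_0-C_0^{-1}sc^T$.*

*Proof.* Both $A$ and $C$ have nonzero diagonal entries and the required triangular parts. Since $Av=\varepsilon e_1$, the first column of $A^{-1}$ is $v/\varepsilon$. Its other columns are those of $A^{\#}$. Hence
$$I-A^{-1}J=I-A^{\#}J-\varepsilon^{-1}vc^T.$$
Also $(I-C^{-1}J)v=C^{-1}(C-J)v=\varepsilon C^{-1}s$. These two identities give (3.3). ∎

Thus the first sweep creates a disturbance of size $1/\varepsilon$, and the second removes all of it except a part that we are free to choose.

*Proof of Theorem 2.* The case $N=1$ is immediate, so let $N\ge2$ and take $M=U$. Apart from its normalization, (3.1) asks that finitely many nonzero linear forms not vanish at $v$. A real $v$ therefore exists.

For this $M$ we have $C_0=J-A_0$. Since $A_0A^{\#}=I-e_1e_1^T$, expansion of (3.2) gives
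$$G_0=I-C_0^{-1}(I-A_0A^{\#})J=I-C_0^{-1}e_1c^T. \tag{3.4}$$
It remains to choose the third sweep.

*Claim.* There is a real nonsingular diagonal $W$ for which $(c,W^{-1}J)$ is observable.

*Proof of Claim.* Let $W=\operatorname{diag}(w_j)$ be nonsingular. Suppose that $Jx=\mu Wx$ and $c^Tx=0$ for some complex $x\ne0$. Since $J$ is nonsingular, $\mu\ne0$, and the first equation gives $x_1=0$. The support $S$ of $x$ is thus a nonempty proper subset of the indices.

For each such $S$ fix an index $k\in S$. By irreducibility, fix also an index $i\notin S$ with $J_{ij}\ne0$ for some $j\in S$. After scaling, $x$ belongs to
$$X_S=\{x\in\mathbb C^S:\ x_k=1,\ (Jx)_i=0\}.$$
This affine space does not depend on $W$, and if nonempty it has dimension $|S|-2$. Moreover,
$$w_j=\frac{(Jx)_j}{\mu x_j},\qquad j\in S.$$
The right sides are $|S|$ rational functions of the $|S|-1$ variables $(x,\mu)\in X_S\times\mathbb C$, so they are algebraically dependent. Hence $(w_j)_{j\in S}$ is a zero of a nonzero polynomial depending only on $J$ and $S$. There are finitely many $S$, so some real $w$ with nonzero components avoids all these zero sets. This proves the claim.

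Let the third sweep be the forward sweep with diagonal $W/\tau$. Its matrix is
$$G=I-\tau(W+\tau L)^{-1}J.$$
It has the same eigenvectors as $(W+\tau L)^{-1}J$, and observability is an open condition. We may therefore fix a small $\tau\ne0$ for which $G$ is nonsingular and $(c,G)$ is observable.

By Lemma 3 and (3.4), the matrix of the three sweeps extends analytically to $\varepsilon=0$, where it equals
$$G-GC_0^{-1}(s+e_1)c^T.$$
Lemma 2, with a small $\varepsilon\ne0$, completes the proof. ∎

*Proof of Theorem 1.* Some term in the expansion of $\det J$ is nonzero. After permuting the equations if necessary, we may therefore assume that all $d_i\ne0$.

Now permute equations and unknowns together so that $J$ is block triangular with irreducible diagonal blocks, counting blocks of order one as irreducible. These blocks are nonsingular. Within a block, for each nonempty proper index set $S$ there are $i\notin S$ and $j\in S$ with $J_{ij}\ne0$. We can thus number the indices of the block one at a time so that each row after the first has a nonzero entry to the left of the diagonal, inside the block.

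By Theorem 2, each diagonal block has factors for which its own cycle is nilpotent. Use these factors for the whole system. Every $R_i(\omega)$ is block triangular. One of its diagonal blocks is the relaxation matrix of the block containing $i$, and the others are identities. Hence $H$ is block triangular with nilpotent diagonal blocks, and $H^N=0$. Lemma 1 gives the remaining assertions. ∎

## 4. Cycles of One and Two Sweeps.

**THEOREM 3.** (Two Sweeps). *Let $\mathcal S$ be a linear space of real $N\times N$ matrices that contains the symmetric tridiagonal matrices. For every $J\in\mathcal S$ outside a proper algebraic subset, two forward sweeps with real factors can be given any real monic characteristic polynomial of degree $N$. For such $J$, the convergence statements of Theorem 1 hold with two forward sweeps and no renumbering.*

*Proof.* Let $N\ge2$ and take $M=L$. By Lemmas 2 and 3, it suffices that all $d_i\ne0$ and that $(c,G_0)$ be observable for some real $v$ satisfying (3.1).

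Formula (3.2) makes sense whenever (3.1) holds, even for complex data or vanishing $d_i$. The determinant of the rows $c^TG_0^k$, $0\le k<N$, is a rational function of $(J,v)$. Suppose that it is nonzero at one point satisfying (3.1), with $v$ complex and $J$ in the complexification of $\mathcal S$. A nonzero polynomial cannot vanish at all real points. Hence, for some real $v$, all the requirements hold outside a proper algebraic subset of $\mathcal S$. So one example is enough.

Let $J$ be tridiagonal, with $-1$ below the diagonal and $+1$ above it. Take $d_1=1$ and $d_N=2$, take $d_{N-1}=2$ if $N$ is odd, and let all other $d_i$ be zero. Take $v=(1,\dots,1)^T$, so that (3.1) holds. With $P=\operatorname{diag}((\sqrt{-1})^{k-1})$, the matrix $P^{-1}JP$ is complex symmetric and tridiagonal. Passing to $(P^{-1}JP,P^{-1}v)$ preserves both (3.1) and observability, so we may work with $J$ itself.

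Suppose that $G_0x=\lambda x$, $c^Tx=0$ and $x\ne0$. Put $y=(I-A^{\#}J)x$ and $x_0=x_{N+1}=0$. For $1\le i<N$, the two factors in (3.2) give, respectively,
$$y_i-y_{i+1}=x_{i+2}+(d_{i+1}-1)x_{i+1},\qquad 
y_i-y_{i+1}=\lambda\big((d_i+1)x_i-x_{i-1}\big). \tag{4.1}$$
The last equation of the second sweep is
$$\lambda(d_Nx_N-x_{N-1})=0. \tag{4.2}$$
Set $\sigma_n=\sum_{i=1}^nd_ix_i$. Equate the right sides in (4.1), sum over $i\le n$, and use $c^Tx=x_1+x_2=0$. This yields
$$x_{n+2}+\sigma_{n+1}=\lambda(x_n+\sigma_n),\qquad 0\le n\le N-1. \tag{4.3}$$
If $x_1=0$ this forces $x=0$. We may therefore take $x_1=1$ and $x_2=-1$.

If $\lambda=0$, then (4.1) gives $x_{i+2}=\pm x_{i+1}$ for $1\le i<N$, contradicting $x_{N+1}=0$.

If $\lambda=1$, then (4.3) says that $Jx=0$. But $\operatorname{Re}(\bar x^TJx)=\sum d_i|x_i|^2\ge1$.

In the remaining case (4.2) gives $\sigma_N=x_{N-1}+\sigma_{N-1}$. Then (4.3) with $n=N-1$ gives $\sigma_N=\lambda\sigma_N$, so
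$$x_{N-1}+\sigma_{N-1}=0. \tag{4.4}$$
Now $\sigma_n=1$ for $1\le n\le N-2$. By (4.3), for $1\le n\le N-1$,
$$x_n=-1\quad(n\text{ even}),\qquad x_n=2\lambda^{(n-1)/2}-1\quad(n\text{ odd}).$$
The left side of (4.4) is therefore $2\lambda^{(N-2)/2}$ if $N$ is even, and $-2$ if $N$ is odd. Neither is zero. Hence $(c,G_0)$ is observable. ∎

**REMARK.** One may take for $\mathcal S$ all matrices, all symmetric matrices, or all matrices with the five-point pattern on a rectangular grid whose rows are numbered in alternating directions. We have not determined whether two sweeps, suitably ordered, give a nilpotent matrix for *every* nonsingular $J$.

The number two in Theorem 3 cannot be lowered. Write $\rho$ for the spectral radius.

**THEOREM 4.** (One Sweep). *Let $N\ge3$, and consider single sweeps of the relaxations (2.1), in any order and with any real factors.*

*(a) There is a nonsingular symmetric $J$ with nonzero diagonal entries for which every sweep has $\rho(H)\ge1$.*

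*(b) There are a symmetric positive definite, strictly diagonally dominant matrix $J_0$ and a number $\rho_0>0$ such that, for all $J$ near $J_0$, every sweep has $\rho(H)\ge\rho_0$.*

*Proof.* If some $\omega_i=0$, then $e_i^TH=e_i^T$ and $\rho(H)\ge1$. We may thus assume that all factors are nonzero. Number the indices in the order of the sweep. By (2.4),
$$(I-H)^{-1}=J^{-1}(W+L). \tag{4.5}$$
Let $E$ denote a square matrix of ones.

(a) Take $J=E/(N-1)-I$, which is unchanged by renumbering. Its inverse $E-I$ has zero diagonal. By (4.5), the eigenvalues of $H$ satisfy
$$\sum_k\frac1{1-\lambda_k}=\operatorname{tr}\big((E-I)L\big)=\frac N2.$$
But $|\lambda|<1$ implies $\operatorname{Re}\,(1-\lambda)^{-1}>\tfrac12$. Hence $\rho(H)\ge1$.

(b) Let $B=4I-E$ have order three, and let $J_0=B\oplus I_{N-3}$. We first show that no sweep for $B$ is nilpotent. By (4.5), nilpotency is equivalent to
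$$\det(B+z(W+L))=16(1+z)^3. \tag{4.6}$$
Setting $z=-1$ shows that some $w_i=3$. A cyclic shift of the three relaxations preserves the characteristic polynomial, and renumbering preserves $B$, so we may assume $w_1=3$. The left side of (4.6) is then
$$(1+z)\big[16+(8(w_2+w_3)-4)z+3w_2w_3z^2\big].$$
Thus $w_2+w_3=9/2$ and $w_2w_3=16/3$. This gives $(w_2-w_3)^2=-13/12$, which is impossible.

If (b) were false, there would be matrices $J_n\to J_0$ and sweeps with $\rho(H_n)\to0$. Passing to a subsequence, we may assume that the order is fixed. By (4.5),
$$\det(J_n+z(W_n+L_n))\to(\det J_0)(1+z)^N. \tag{4.7}$$
The coefficient of $z^k$ on the left is a polynomial of degree at most $k$ in the diagonal entries $w_i$. Its part of degree $k$ is
$$\sum_{|S|=k}\det J_n[S^c]\prod_{i\in S}w_i, \tag{4.8}$$
where $J_n[S^c]$ is the principal submatrix complementary to $S$, and the empty determinant is $1$.

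Suppose that $\|W_n\|\to\infty$ along a subsequence. A limit point of $W_n/\|W_n\|$ is then a nonzero common zero of the forms (4.8) for $J_0$, $1\le k\le N$. Take $k$ equal to the size of its support. Exactly one term survives, and it is nonzero because $J_0$ is positive definite. This is a contradiction, so $W_n$ is bounded.

Pass to a limit in (4.7). The determinant splits according to the blocks of $J_0$, and its factor belonging to $B$ satisfies (4.6). The corresponding $w_i$ are nonzero, since their product is $16$. This gives a nilpotent sweep for $B$, which we have excluded. ∎

The use of the forms (4.8) follows Friedland's treatment of the complex problem [9].

## 5. Superlinear Convergence with Factors Between Zero and Two.

For symmetric positive definite $J$, local convergence for $0<\omega<2$ is the Corollary in [6]. In this case large or negative factors can be avoided. A zero factor below means that the equation is skipped.

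**THEOREM 5.** *Let $J$ be symmetric positive definite, and let $\kappa$ be the spectral condition number of $D^{-1/2}JD^{-1/2}$. There is a cycle of at most $5N^{7/2}\kappa^{3/2}$ forward sweeps, with all factors in $[0,2)$, for which $H=0$. Hence (2.5) holds with $q=1$, and the cycles converge quadratically if (2.3) holds with $\alpha=1$.*

*On the other hand, for each $\bar\omega<2$ there is a symmetric positive definite matrix of order two for which no cycle with factors in $[0,\bar\omega]$ is nilpotent.*

*Proof.* Conjugating all $R_i(\omega)$ by $D^{1/2}$, we may assume $D=I$. The extreme eigenvalues $a,b$ of $J$ then satisfy $a\le1\le b$ and $b/a=\kappa$. Put
$$K=\lfloor4(N\kappa)^{3/2}\rfloor+1,\qquad \omega=2-\frac1{2KN},\qquad \|y\|_J^2=y^TJy.$$
The matrix $e_ie_i^TJ$ is an orthogonal projection for this norm. So $R_i(\omega)$ multiplies the norm of any vector by a number in $[\omega-1,1]$. Also $(\omega-1)^{KN}\ge\tfrac12$.

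Let $\|y^0\|_J=1$, and let $S$ be the support of $y^0$. Apply the matrix of the forward sweep with factor $\omega$ on $S$ and factor zero elsewhere, obtaining $y^1,\dots,y^K$.

*Claim.* During these sweeps some component in $S$ vanishes or changes sign.

*Proof of Claim.* Otherwise all $y^k$ have the same signs, and $u=\sum_{k<K}y^k$ satisfies
$$\|u\|_1=\sum_{k<K}\|y^k\|_1\ge\frac K{2\sqrt b}.$$
Restrict vectors and matrices to $S$. Summing the equations of the sweeps gives
$$J[S]\,u=(\omega^{-1}I+L[S])(y^0-y^K).$$
The matrix on the right has entries of modulus at most one, so its spectral norm is at most $N$. Hence $\|u\|_1\le2N^{3/2}a^{-3/2}$. The two bounds give $K\le4(N\kappa)^{3/2}$, contrary to the choice of $K$. This proves the claim.

At the first relaxation where this happens, replace $\omega$ by the factor in $(0,\omega]$ that makes the component exactly zero. Finish that sweep with zero factors. The support has now decreased. By repetition, any given vector is annihilated in at most $NK$ sweeps.

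We now annihilate one vector at a time, a device familiar from state nullification in control theory (compare [3]). Choose a nonzero vector in the range of the product constructed so far, and append sweeps that annihilate it. This lowers the rank. After at most $N^2K\le5N^{7/2}\kappa^{3/2}$ sweeps the product is zero.

For the last assertion, choose $0<r<1$ with $1+r^2\ge\bar\omega$. Let $J$ have unit diagonal and off-diagonal entries $-2r/(1+r^2)$. Consider the convex set
$$\Gamma=\{y:\ y_1,y_2>0,\ r\le y_1/y_2\le1/r\}.$$
The matrix $R_1(1+r^2)$ fixes $y_2$ and sends the ratio $t=y_1/y_2$ to $2r-r^2t$. For $y\in\Gamma$ this lies in $[r,2r-r^3]\subset[r,1/r]$, so $\Gamma$ is mapped into itself. By convexity and symmetry, the same holds for $R_1(\omega)$ and $R_2(\omega)$ whenever $0\le\omega\le1+r^2$. Since $0\notin\Gamma$, no product of these matrices is nilpotent. ∎

**REMARK.** The cycle of Theorem 5 is stable under perturbation. If each of its $m$ factors is changed by at most $\delta$ within $[0,2]$, then $\|H\|_J\le m\delta$. Indeed, each relaxation matrix has norm at most one and changes by at most $\delta$.

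## 6. Superlinear Convergence of Related Methods.

Consider steps of the form
$$x\mapsto x-t\,f_i(x)e_i,$$
where $t\to\omega/d_i$ as the starting point of the cycle tends to $x^*$. They lead to (2.2) with the same $H$. The superlinear convergence in Theorems 1, 3 and 5 therefore persists if the denominators $f_{ii}$ are evaluated only at the start of each sweep or cycle. It also persists if each scalar equation is solved exactly for its root near $x_i^*$ and the correction is multiplied by $\omega$. In that case the mean value theorem gives $t=\omega/f_{ii}(\xi)$ with $\xi\to x^*$.

The factors may also be taken from the current Jacobian. Let $J$ satisfy the hypotheses of Theorem 2 with $N\ge2$, and fix the two forward sweeps of the nilpotent cycle constructed there. By the last assertion of Lemma 2 and the implicit function theorem, the backward factors extend to analytic functions of the matrix near $J$ that keep the cycle nilpotent. Evaluating these functions at $J(x^n)$ at the start of each cycle gives steps of the form above.

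Finally, consider nonlinear simultaneous displacements with pointwise factors,
$$x\mapsto x-\operatorname{diag}\big(\omega_i/f_{ii}(x)\big)F(x). \tag{6.1}$$
The derivative of this map at $x^*$ is $I-TJ$, where $T=\operatorname{diag}(\omega_i/d_i)$, and the remainder is as in Section 2.

**THEOREM 6.** (Simultaneous Displacements). *For every real $J$ outside a proper algebraic subset, and every real monic polynomial $p$ of degree $N$, there are real diagonal matrices $T,T'$ such that*
$$H=(I-TJ)(I-T'J)$$
*has characteristic polynomial $p$. Hence, for almost every $J$, the convergence statements of Theorem 1 hold for a cycle of two steps (6.1).*

*Proof.* The case $N=1$ is immediate. For $N\ge2$ write
$$J=\begin{pmatrix}a&r^T\\g&K\end{pmatrix},$$
and define
$$T'=\operatorname{diag}(\tau,1,\dots,1),\qquad \tau=\frac{a-r^Tg+\varepsilon s_1}{a^2},\qquad u=(I-T'J)e_1,$$
$$T=\operatorname{diag}(1/\varepsilon,t_2,\dots,t_N),\qquad t_i=\frac{u_i-\varepsilon s_i}{(Ju)_i}.$$
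Assume that $a\ne0$ and that, at $\varepsilon=0$, $(Ju)_i\ne0$ for $i\ge2$. We have $(Ju)_1=-\varepsilon s_1$, and so
$$He_1=(u_1+s_1,\ \varepsilon s_2,\ \dots,\ \varepsilon s_N)^T.$$
Only the first row of $H$ can have a pole at $\varepsilon=0$, and that pole is simple. With $Z=\operatorname{diag}(\varepsilon,1,\dots,1)$, the matrix $\Psi=ZHZ^{-1}$ therefore extends analytically to $\varepsilon=0$. There
$$\Psi(0,s)=G+se_1^T,$$
where $G$ is a rational function of $J$. By Lemma 2, it suffices to find one $J$ that satisfies the assumptions and makes $(e_1,G)$ observable.

Let $g=(1,\dots,1)^T$. Choose a real $K$ with eigenvalues $2,3,\dots,N$ and with $Kg=2g$. Choose $r$ orthogonal to no eigenvector of $K$, and put $a=r^Tg\ne0$. At $\varepsilon=0$ we get $\tau=0$, and for $i\ge2$ we get $u_i=(Ju)_i=-1$ and $t_i=1$. Hence
$$G=\begin{pmatrix}1&-r^T(I-K)\\0&(I-K)^2\end{pmatrix}.$$
Suppose that $(0,y)$ is an eigenvector of $G$. Then $y$ is an eigenvector of $(I-K)^2$, and $r^T(I-K)y=0$. The eigenvalues of $(I-K)^2$ are distinct and nonzero, so $y$ is an eigenvector of $K$ with $r^Ty=0$. This contradicts the choice of $r$. The convergence statements follow from Lemma 1 on taking $p(\lambda)=\lambda^N$. ∎

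**REMARK.** Theorem 2 has no analogue with a bounded number of simultaneous steps. Let $J=2I-P$, where $P$ is the permutation matrix of a cycle of length $N$. Let $H$ be a product of fewer than $N/2$ matrices $I-T_kJ$, with factors $\omega_{ik}$. A closed walk of length less than $N$ in the graph of $J$ never leaves its starting vertex. Hence
$$\operatorname{tr}H^2=\sum_i\prod_k(1-\omega_{ik})^2\ge0.$$
So $H$ cannot have the characteristic polynomial $\lambda^N+\lambda^{N-2}$, whose roots have sum of squares $-2$.
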